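# On the Convex Hull of the Union of Path Polyhedra in Planar Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convex hull of the union of $t$ path polyhedra in a planar digraph with $m$ arcs, when the paths need not share a source or a sink. Size means the number of inequalities in an extended formulation that retains the multipliers of the disjunction. For acyclic grid networks with sinks on the boundary and sources anywhere, we show that the worst-case size is $m+(mt)^{2/3}$, up to a factor $m^{o(1)}$. When both ends are arbitrary and $t\le m$, the worst-case size in such grids lies between $mt^{1/3}/\log m$ and $m^{1+o(1)}t^{1/2}$. It follows that a union of $m$ path polyhedra in a planar network can require $\Omega(m^{4/3}/\log m)$ inequalities. It also follows that Balas' formulation, with one copy of the network per source, is worst-case optimal up to a logarithmic factor even among planar networks. The lower bounds extend to every relaxation of planar multicommodity flow that implies the cut condition.

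## 1. The Result

Let $A$ be the node-arc incidence matrix of a digraph with $m$ arcs. Let $(s_i,z_i)$, $i\in T$, be $t$ distinct pairs of nodes, with $z_i\ne s_i$ reachable from $s_i$. The associated path polyhedra are

$$P_i:=\{x\in\mathbb R^m\mid Ax=e_{s_i}-e_{z_i},\ x\ge 0\},\qquad i\in T.$$

We are interested in

$$C:=\operatorname{conv}\bigcup(P_i: i\in T),\qquad \hat C:=\operatorname{conv}\bigcup(P_i\times\{e_i\}: i\in T).$$

A point $(x,\lambda)$ of $\hat C$ records the multipliers $\lambda_i$ along with the flow $x$. The *size* of a polyhedron is the least number of inequalities in a linear system whose solution set projects onto it. Equations are not counted.

The disjunctive formulation [3] describes $\hat C$ with $t$ copies of the network. Jeroslow [9] and Blair [5] studied when such copies can be merged. Balas [4] proved that they can be merged for path polyhedra with a common source. If there are $p$ distinct sources, this gives size $O(pm+t)$. For planar digraphs, recursive use of separators [11] gives size $O((m+t)\sqrt m)$. Formulations of the related metric cone of a sparse graph are discussed in [12].

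Conforti, Di Summa and Faenza [8] showed that the number of additional variables in the disjunctive formulation is essentially optimal for general polytopes. For planar networks we know of no earlier lower bound superlinear in $m+t$. Algorithms do not suggest one, since planar distances can be stored in almost linear space and retrieved in polylogarithmic time [7].

We give such lower bounds, and match one of them. For integers $L\ge w\ge1$, take an axis-parallel rectangle $R$ with integer corners, length $L$ and height $w$. The $L\times w$ *grid* has as nodes the points $(\tau,y)\in R$ for which $\tau+y$ and $\tau-y$ are integers. Its arcs lead from $(\tau,y)$ to $(\tau+\frac12,y\pm\frac12)$. This digraph is planar and acyclic, and it has $4Lw$ arcs.

**Theorem 1.** *(a) In a grid with $m$ arcs, if all sinks $z_i$ lie on the boundary of $R$, then $\hat C$ has size at most $(m+(mt)^{2/3})\,2^{O(\sqrt{\log m})}$.*

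*(b) Whenever $\sqrt m\le t\le m^2$, there is a grid with $\Theta(m)$ arcs and $\Theta(t)$ pairs, all sinks on the boundary, for which $\hat C$ has size $\Omega((mt)^{2/3}/\log m)$.*

Thus $\sqrt m$ arbitrary sources, each with one sink on the boundary, cost almost nothing. Many more pairs than that force superlinear size. The same expression $(mt)^{2/3}$ occurs in the running time of Cabello's algorithm [6] for $t$ distances in a planar graph.

**Theorem 2.** *Let $1\le t\le m$.*

*(a) For any $t$ pairs in a grid with $m$ arcs, $\hat C$ has size at most $m\sqrt t\;2^{O(\sqrt{\log m})}$.*

*(b) There is a square grid with $\Theta(m)$ arcs and $\Theta(t)$ pairs for which $\hat C$ has size $\Omega(mt^{1/3}/\log m)$.*

**Corollary 3.** *(a) Whenever $1\le p\le m$, there is a grid with $\Theta(m)$ arcs, $p$ sources and $\Theta(p^{3/2}m^{1/2})$ pairs, all sinks on the boundary, for which $\hat C$ has size $\Omega(pm/\log m)$.*

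*(b) There are planar acyclic digraphs with $\Theta(m)$ arcs and $\Theta(m)$ pairs for which $C$ itself has size $\Omega(m^{4/3}/\log m)$.*

Part (a) shows that the bound $O(pm+t)$ obtained from [4] is tight up to a logarithmic factor, even for planar networks. For $p\le m^{1/3}$ the example has only $O(m)$ pairs.

The lower bounds are proved in Section 2 and the upper bounds in Section 3. We write $[\,\cdot\,]$ for the 0–1 value of a statement.

## 2. The Lower Bounds

For a node set $U$, let $\delta(U)$ be the set of arcs with exactly one end in $U$. Every point of $\hat C$ satisfies the *cut inequality*

$$\sum(x_e: e\in\delta(U))\ \ge\ \sum(\lambda_i: U\text{ contains exactly one of } s_i,z_i).\tag{1}$$

Say that a path *respects* $U$ if it has at most one arc in $\delta(U)$. If $x$ is the incidence vector of a path from $s_i$ to $z_i$, then (1) is tight at $(x,e_i)$ exactly when the path respects $U$.

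The proofs will use two auxiliary results. The first applies the rectangle covering bound of Yannakakis [14] to a random family of paths and cuts that is revealed in stages.

**Lemma 4.** *Let $N\ge2$ labels be divided into levels $1,\dots,p$, and let $\omega_1,\dots,\omega_p$ be independent random variables with finite ranges. Suppose that each label $\xi$ on level $a$ has a path $W_\xi$ joining one of the pairs, and a node set $U_\xi$, both determined by $\omega_1,\dots,\omega_{a-1}$. Assume that:*

*(i) $W_\xi$ never respects $U_\xi$;*

*(ii) if $\xi\ne\eta$ are on the same level, then $W_\eta$ respects $U_\xi$ or $W_\xi$ respects $U_\eta$;*

*(iii) if $\eta$ is on level $a$ and $\xi$ is on a higher level, there is an event $E(\eta,\xi)$, depending only on $\omega_a$ and of probability at least $1/4$, on which $W_\eta$ respects $U_\xi$.*

*Then every polyhedron that contains $\hat C$ and satisfies all inequalities (1) has size $\Omega(N/\log N)$.*

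**Proof.** Take a formulation with $r$ inequalities, and fix a lifting of the point $(x,e_i)$ of every path. By Farkas' lemma, the slack of each inequality (1) is a nonnegative combination of the $r$ slacks of the formulation and the constant 1. Each of these $r+1$ terms defines a *rectangle*: the pairs $(U,W)$ such that the term has a positive coefficient for $U$ and a positive value at $W$. The union of the rectangles is exactly the set of pairs $(U,W)$ in which $W$ does not respect $U$.

Fix a rectangle, and call $\xi$ a *member* if $(U_\xi,W_\xi)$ lies in it. If $\xi$ and $\eta$ are members, then $(U_\xi,W_\eta)$ lies in it too. By (ii), each level has at most one member. Whether level $a$ has a member, and which label it is, is determined by $\omega_1,\dots,\omega_{a-1}$.

Let $M_a$ be the number of members on levels at most $a$. Let $N_a$ be the number of labels $\xi$ on levels above $a$ such that $E(\eta,\xi)$ fails for each of these members $\eta$. If level $a$ has a member, the conditional expectation of $N_a$ given $\omega_1,\dots,\omega_{a-1}$ is at most $\frac34N_{a-1}$. Otherwise $N_a\le N_{a-1}$. Hence $(4/3)^{M_a}N_a$ is a nonnegative supermartingale with initial value $N$.

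By (iii), every member above level $a$ is counted in $N_a$. So if $M_p>h$, there is an $a$ with $M_a=h$ and $N_a\ge1$. By the maximal inequality this has probability at most $N(3/4)^h$. Summing over $h$, the expected number of members is at most $\log_{4/3}N+5$.

By (i), every label is a member of some rectangle. Therefore $N\le(r+1)(\log_{4/3}N+5)$. ||

We describe paths by their heights at integer values of $\tau$. Let $f$ be an integer-valued function on an interval of integers, with $|f(\tau+1)-f(\tau)|\le1$. It defines the path through the nodes $(\tau,f(\tau))$ and

$$\left(\tau+\tfrac12,\ \min\{f(\tau),f(\tau+1)\}+\tfrac12\right).$$

For an integer-valued function $\Gamma$, let $U(\Gamma)$ consist of the nodes $(\tau,y)$ with $y>\Gamma(\tau)$ and the nodes $(\tau+\frac12,y+\frac12)$ with $y>\min\{\Gamma(\tau),\Gamma(\tau+1)\}$. Here $\tau$ and $y$ are integers.

If two consecutive integer nodes of a path are on the same side of $U(\Gamma)$, so is the node between them. Hence the number of arcs of the path in $\delta(U(\Gamma))$ equals the number of changes in the sequence of *bits* $[f(\tau)>\Gamma(\tau)]$. On an interval where $f-\Gamma$ is monotone, the bit changes at most once.

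Both constructions use a bundle of parallel lanes that passes a row of sources, going above or below each one at random. Fix positive integers $p$ and $\ell$, and put $q=\ell+1$. Source $a$, for $a=1,\dots,p$, is the node $(\tau_a,0)$, where $\tau_a=-(2a-1)q$. For $\varepsilon\in\{0,1\}^p$ and $0\le j\le\ell$, define the *lane*

$$\Lambda^\varepsilon_j(\tau):=j-\sum_{a=1}^p\varepsilon_a\max\{0,\ q-|\tau-\tau_a|\},\qquad \tau\le0.$$

For $1\le j\le\ell$, the *route* $f^\varepsilon_{a,j}$ equals $\min\{\tau-\tau_a,j\}$ on $[\tau_a,\tau_a+q]$ and $\Lambda_j^\varepsilon$ on $[\tau_a+q,0]$. It leads from source $a$ to $(0,j)$, and it depends only on $\varepsilon_1,\dots,\varepsilon_{a-1}$.

**Lemma 5.** *Suppose that $\bar\varepsilon$ and $\varepsilon$ agree in their first $a-1$ coordinates. Then $f^\varepsilon_{a,j'}-\Lambda^{\bar\varepsilon}_j$ is monotone on $[\tau_a,0]$. The corresponding bit is $\bar\varepsilon_a$ at $\tau_a$ and $[j'>j]$ at $0$.*

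**Proof.** On $[\tau_a,\tau_a+q]$ the route has slope 0 or 1, while the lane has constant slope $\bar\varepsilon_a$. After that, the difference is the constant $j'-j$. At $\tau_a$ the route has height 0 and the lane has height $j-\bar\varepsilon_aq$, which is negative exactly when $\bar\varepsilon_a=1$. ||

For $\beta\in\{0,1\}$, write $\varepsilon(a,\beta):=(\varepsilon_1,\dots,\varepsilon_{a-1},\beta,0,\dots,0)$.

**Proof of Theorem 1(b) and Corollary 3(a).** Put $k=p\ell$ and $R=[-2pq,\,k+\ell]\times[-q,q]$. Take the $p$ sources above, the boundary sinks $(h+\ell,q)$ for $h=1,\dots,k$, and all $pk$ pairs. Choose $\varepsilon$ uniformly at random, and let $\omega_a=\varepsilon_a$.

The labels on level $a$ are the triples $\xi=(a,j,h)$ with $1\le j\le\ell$ and $1\le h\le k$. The path $W_\xi$ follows $f^\varepsilon_{a,j}$ up to $\tau=0$, and then follows $\max\{j,\tau-h+1\}$ to sink $h$. The set $U_\xi$ is $U(\Gamma)$, where

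$$\Gamma=\Lambda_j^{\varepsilon(a,1)}\ \text{ for }\tau\le0,\qquad \Gamma=\max\{j,\tau-h\}\ \text{ for }\tau\ge0.$$

Let $\eta=(a',j',h')$ with $a'\le a$, and compare $W_\eta$ with $\Gamma$. Their difference is monotone for $\tau\le0$ by Lemma 5. It is also monotone for $\tau\ge0$, since there each function has slope 0 followed by slope 1. The bits at the source, at $\tau=0$ and at the sink are

$$\sigma,\qquad[j'>j],\qquad[h'\le h],$$

where $\sigma=\varepsilon_{a'}$ if $a'<a$, and $\sigma=1$ if $a'=a$. So $W_\eta$ respects $U_\xi$ unless these three bits alternate.

For $\eta=\xi$ the bits are $1,0,1$, which gives (i). For $a'=a$ they alternate only if $j'\le j$ and $h'\le h$, which gives (ii). For $a'<a$, the event $\varepsilon_{a'}=[j'>j]$ gives (iii).

There are $N=p^2\ell^2$ labels, $\Theta(p\ell^2)$ arcs and $p^2\ell$ pairs. Apply Lemma 4. For Theorem 1(b), take $p=\lceil(t^2/m)^{1/3}\rceil$ and $\ell=\lceil(m^2/t)^{1/3}\rceil$. For Corollary 3(a), take $\ell=\lceil\sqrt{m/p}\,\rceil$. ||

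**Proof of Theorem 2(b) and Corollary 3(b).** Let $p=\lceil t^{1/3}\rceil$, $\ell=\lceil\sqrt m/p\rceil$ and $S=2pq$.

In $\tau\le0$ place $p$ copies of the system of sources, lanes and routes. Copy $I$, for $I=0,\dots,p-1$, is raised by $2qI$. Different copies occupy disjoint ranges of heights. In $\tau\ge S$ place their mirror images under $\tau\mapsto S-\tau$; the images of the sources are the sinks. The left copies all use one random vector $\varepsilon$, and the right copies all use an independent random vector $\zeta$. Let $\omega_a=(\varepsilon_a,\zeta_a)$.

For all $a,I,J$, pair source $a$ of left copy $I$ with sink $a$ of right copy $J$. This gives $p^3$ pairs.

The labels on level $a$ are the triples $\xi=(a,\alpha,\beta)$, where $\alpha=2qI+j$ and $\beta=2qJ+k$ with $1\le j,k\le\ell$. The path $W_\xi$ and the function $\Gamma$ defining $U_\xi$ are as follows.

| | $\tau\le0$ | $0\le\tau\le S$ | $\tau\ge S$ |
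|---|---|---|---|
| $W_\xi$ | $f^\varepsilon_{a,j}$ in copy $I$ | $\min\{\alpha+\tau,\ \beta+S-\tau\}$ | $f^\zeta_{a,k}$ in copy $J$ |
| $\Gamma$ | $\Lambda_j^{\varepsilon(a,1)}$ in copy $I$ | $\min\{\alpha+\tau,\ \beta-1+S-\tau\}$ | $\Lambda^{\zeta(a,0)}_{k-1}$ in copy $J$ |

All paths fit in a square of side $3S$, which has $\Theta(p^2\ell^2)=\Theta(m)$ arcs.

Let $\eta=(a',\alpha',\beta')$, with $a'\le a$, use the copies $I'$ and $J'$. Compare $W_\eta$ with $\Gamma$. On the middle interval both functions have slope $1$ followed by slope $-1$, so their difference is monotone. On an outer interval, either the copies differ and the bit is constant, or Lemma 5 applies. Thus the bit changes at most once on each of the three intervals. Its values at the source, at $0$, at $S$ and at the sink are

$$\sigma,\qquad \sigma_0=[\alpha'>\alpha],\qquad\sigma_1=[\beta'\ge\beta],\qquad\sigma'.$$

Here $\sigma=\sigma_0$ if $I'\ne I$, and otherwise $\sigma$ is coordinate $a'$ of $\varepsilon(a,1)$. Likewise $\sigma'=\sigma_1$ if $J'\ne J$, and otherwise $\sigma'$ is coordinate $a'$ of $\zeta(a,0)$.

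For $\eta=\xi$ the bits are $1,0,1,0$, which gives (i). If $a'=a$, then $\sigma\ge\sigma_0$ and $\sigma_1\ge\sigma'$. Two changes are then possible only if $(\sigma_0,\sigma_1)=(0,1)$, that is, only if $\alpha'\le\alpha$ and $\beta'\ge\beta$. This gives (ii). If $a'<a$, the event $\omega_{a'}=(\sigma_0,\sigma_1)$ has probability $1/4$ and leaves at most one change. This gives (iii).

There are $N=p^3\ell^2=\Theta(mt^{1/3})$ labels, so Lemma 4 proves Theorem 2(b).

For Corollary 3(b), take $t=m$. Give each pair $i$ a new source, joined to $s_i$ by a single new arc. The digraph remains planar and acyclic. The flow on the new arc is $\lambda_i$, so the new set $C$ is the old set $\hat C$. ||

## 3. The Upper Bounds

For an arbitrary real cost vector $c$, let $d(a,z)$ be the least cost of a directed path from $a$ to $z$, or $+\infty$ if there is none. The inequality $cx\ge\kappa\lambda$ is valid for $\hat C$ exactly when

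$$\kappa_i\le d(s_i,z_i),\qquad i\in T.\tag{2}$$

It suffices to describe the cone (2) as the projection of a system $Xc-Y\kappa+Z\pi\ge0$ with few rows. Indeed, Farkas' lemma then gives

$$\hat C=\{(x,\lambda)\mid x=X^{\mathsf T}u,\ \lambda=Y^{\mathsf T}u,\ Z^{\mathsf T}u=0,\ 1\lambda=1\ \text{ for some }u\ge0\}.\tag{3}$$

A matrix $F$ is *Monge* if $F(a,j)+F(a',j')\le F(a,j')+F(a',j)$ whenever $a<a'$ and $j<j'$. Write

$$(F\otimes G)(a,z):=\min_j\,(F(a,j)+G(j,z)).$$

If $F$ and $G$ are Monge, then $F\otimes G$ is Monge, and the smallest minimizing $j$ is nondecreasing in $a$. These standard facts, and the dissection of a grid into such products, are familiar from shortest path algorithms [1, 2].

Those algorithms choose which entries to inspect according to the data, which a fixed linear system cannot do. Instead we let many subproblems share one set of variables, and absorb the resulting error in the slack. A similar device is used for low-dimensional polytopes by Shitov [13] and by Kwan, Sauermann and Zhao [10].

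**Lemma 6.** *There is a homogeneous system of $n^2\,2^{O(\sqrt{\log n})}$ linear inequalities, in three $n\times n$ matrices $F,G,H$ and further variables, with the following properties.*

*(a) Every solution satisfies $H\le F\otimes G$.*

*(b) If $F\ge F^\circ$, $G\ge G^\circ$ and $H\le F^\circ\otimes G^\circ$ for some Monge matrices $F^\circ,G^\circ$, then $(F,G,H)$ extends to a solution.*

**Proof.** Let $h=\lceil\sqrt{\log_2n}\,\rceil$ and $B=2^h$. By repeating last rows and columns we may assume $n=B^h$. This multiplies $n$ by $2^{O(h)}$. Associate with $(F,G,H)$ the function

$$\varphi(a,j,z):=F(a,j)+G(j,z)-H(a,z).$$

*The system.* For order 1, the system is $\varphi\ge0$. For order $n>1$, cut the cube of indices into $B^3$ equal blocks, with positions $X=(X_1,X_2,X_3)$. Let $F_X,G_X,H_X,\varphi_X$ be the restrictions to block $X$, in local coordinates. A *line* is a class of blocks with given values of $X_1+X_2$ and $X_2+X_3$. There are at most $4B^2$ lines.

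For each line $\Lambda$, introduce matrices $F_\Lambda,G_\Lambda,H_\Lambda$ of order $n/B$, and impose on them the system of order $n/B$. For each block $X\in\Lambda$, introduce vectors $\pi_1,\pi_2,\pi_3$ and impose

$$\begin{aligned}F_X(a,j)-F_\Lambda(a,j)&\ge\pi_1(a)-\pi_2(j),\\ G_X(j,z)-G_\Lambda(j,z)&\ge\pi_2(j)-\pi_3(z),\\ H_X(a,z)-H_\Lambda(a,z)&\le\pi_1(a)-\pi_3(z).\end{aligned}\tag{4}$$

These inequalities imply $\varphi_X\ge\varphi_\Lambda$, so (a) follows by induction. The number of inequalities satisfies $r(n)\le4B^2r(n/B)+3Bn^2$. Hence $r(n)=O(4^hBn^2)$.

*Some solutions.* Call a function *plain* if it is a sum of three nonnegative functions, of $(a,j)$, of $(j,z)$ and of $(a,z)$. Three functions of these pairs sum to zero only if they have the form $\pi_1-\pi_2$, $\pi_2-\pi_3$, $\pi_3-\pi_1$. Hence (4) is solvable exactly when $\varphi_X-\varphi_\Lambda$ is plain.

Solvability of the system therefore depends only on $\varphi$. The functions for which it is solvable form a convex cone $\Phi_n$, which contains all plain functions.

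For $k\in\{1,\ldots,n+1\}^3$, put $\alpha=[a\ge k_1]$, $\beta=[j\ge k_2]$, $\gamma=[z\ge k_3]$, and

$$\psi_k:=|\alpha-\beta|+|\beta-\gamma|-|\alpha-\gamma|.$$

This function is 2 if $\alpha=\gamma\ne\beta$, and 0 otherwise. We claim that $\psi_k\in\Phi_n$.

If $n=1$ or some $k_i=n+1$, then $\psi_k$ is plain. Otherwise $k$ lies in a block $Y$, with local coordinates $k'$. Take $\varphi_\Lambda=\psi_{k'}$ on the line of $Y$, which is allowed by induction, and $\varphi_\Lambda=0$ on all other lines. There are three cases for a block $X$.

- If $X=Y$, then $\varphi_X-\varphi_\Lambda=0$.
- If $X$ is another block of the same line, then $X-Y$ is a nonzero multiple of $(1,-1,1)$. So $\psi_k=2$ throughout $X$. The difference is $2-\psi_{k'}$, which is plain by the identity
$$2-\psi=(1-|\alpha-\beta|)+(1-|\beta-\gamma|)+|\alpha-\gamma|.$$
- If $X$ is on another line, one of $\alpha,\beta,\gamma$ is constant on $X$. So $\psi_k$ is plain there.

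This proves the claim.

*Proof of (b).* Since plain functions may be added, we can assume that $F,G$ are Monge and $H=F\otimes G$. For $k=2,\dots,n$, put

$$f_k(j)=F(k,j)-F(k-1,j),\qquad g_k(z)=H(k,z)-H(k-1,z).$$

Both functions are nonincreasing. Moreover,

$$\Delta_k:=\varphi(k,j,z)-\varphi(k-1,j,z)=f_k(j)-g_k(z).$$

Fix $j$ and $z$, and let $j_a$ be the smallest minimizer defining $H(a,z)$. Then $f_k(j_k)\le g_k(z)\le f_k(j_{k-1})$. So $\Delta_k>0$ implies $j<j_k$, and $\Delta_k<0$ implies $j>j_{k-1}$. As $j_a$ is nondecreasing, no negative $\Delta_k$ follows a positive one. Consequently

$$\varphi(a,j,z)=\min_{a'}\varphi(a',j,z)+\sum_{k=2}^n\big([a\ge k]\,\Delta_k^++[a<k]\,\Delta_k^-\big),$$

where $\Delta^\pm=\max\{\pm\Delta,0\}$.

The first term is plain. The $k$-th summand is the integral over $\theta\in\mathbb R$ of

$$[a\ge k]\,[f_k(j)>\theta]\,[g_k(z)\le\theta]+[a<k]\,[f_k(j)\le\theta]\,[g_k(z)>\theta].$$

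Since $f_k$ and $g_k$ are nonincreasing, this integrand is $\frac12\psi_{(k,k_2,k_3)}$ for thresholds $k_2,k_3$ depending on $\theta$. It vanishes for large $|\theta|$. Hence $\varphi\in\Phi_n$. ||

From now on, $\mu$ denotes a factor $2^{O(\sqrt{\log m})}$. Use the coordinates $u=\tau+y$ and $v=\tau-y$, so that each arc increases one of them by 1. A *region* is the intersection of $R$ with a set defined by integer bounds on $u$ and $v$. It is a convex polygon, and it contains every directed path between two of its nodes. A degenerate region may be thickened slightly without adding nodes.

**Lemma 7.** *Let $J$ be the set of nodes on a segment contained in a side of a region $\Omega_1$ and in a side of a region $\Omega_2$. Let $I$ and $K$ be sets of nodes on the boundaries of $\Omega_1$ and $\Omega_2$, respectively, none interior to the segment. Suppose $|I|,|J|\le b$. There is a homogeneous system of at most $b(b+|K|)\mu$ inequalities in matrices $F,G,H$, indexed by $I\times J$, $J\times K$, $I\times K$, with the following properties.*

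*(a) Every solution satisfies $H\le F\otimes G$.*

*(b) Given $c$ and a finite $H$ with $H(a,z)\le d(a,j)+d(j,z)$ for all $a,j,z$, the system is solvable whenever $F$ and $G$ equal $d$ where $d$ is finite, and are sufficiently large elsewhere.*

**Proof.** Order $J$ along the segment. Order $I$ and $K$ along the rest of the two boundaries, starting from the same end of the segment.

To the part of the grid in $\Omega_1$, add a cycle through $I\cup J$ in boundary order. Draw it outside $\Omega_1$, with arcs in both directions of a large cost $M$. Let $F^\circ$ be the resulting distances from $I$ to $J$. For $a<a'$ and $j<j'$, a path from $a$ to $j'$ must meet a path from $a'$ to $j$. Exchanging their final portions shows that $F^\circ$ is Monge.

For large $M$, the matrix $F^\circ$ equals $d$ where $d$ is finite, and its other entries tend to infinity with $M$. Define $G^\circ$ in the same way in $\Omega_2$. Then $H\le F^\circ\otimes G^\circ$ for large $M$. Split $K$ into groups of at most $b$ nodes, and apply Lemma 6 to each group. ||

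**Proof of Theorem 1(a).** Enclose $R$ in the interior of a square in the coordinates $(u,v)$, with integer corners and with side a power of 2 of order $L$. Halve it repeatedly, alternating between $u$ and $v$, down to unit squares. The resulting closed rectangles are *cells*.

The *near* sides of a cell are those with the smaller $u$ or the smaller $v$. The other two are its *far* sides. If $Q$ is halved into $Q_1$ and $Q_2$, let $Q_1$ be the half with the smaller coordinate, and let $M_Q$ be the set of nodes on their common side.

There are $O(\log m)$ depths. At a depth with sides of order $s$, each cell has at most $b=\Theta(\min\{s,w\})$ nodes on its sides, and $O(m/b^2)$ cells meet $R$. The set $Z$ of nodes on the boundary of $R$ has $O(m/w)=O(m/b)$ elements.

We introduce two tables of variables for each cell. Every variable stands for a distance, and is constrained from above in terms of $c$ and earlier variables.

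*Inner tables.* The inner table of $Q$ has a row for each node on a near side. It has a column for each node that is on a far side or in $Z\cap Q$. In a unit cell, bound each entry by the cost of each of the at most two corresponding paths.

For a larger cell, consider an entry $(a,z)$.

- If $a$ and $z$ lie in a common half, use the entry of that half.
- If $a\in Q_1\setminus Q_2$ and $z\in Q_2\setminus Q_1$, every path from $a$ to $z$ meets $M_Q$. Constrain all these entries by Lemma 7, with $J=M_Q$ and with $F,G$ taken from the inner tables of the halves.
- In the remaining case there is no path, and no constraint is imposed.

Each node lies in at most four cells of a given depth. The number of inequalities at one depth is therefore at most

$$\mu\sum_Q b\,(b+|Z\cap Q|)=O(m\mu).$$

*Outer tables.* Assign each pair to a unit cell containing its source, and to all ancestors of that cell. Let $Z_Q$ be the set of sinks of the pairs assigned to $Q$. The outer table of $Q$ has a row for each node on a far side of $Q$, and a column for each node of $Z_Q$. The initial square has no rows.

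A half of $Q$ inherits the rows that lie on far sides of $Q$. The only new rows belong to $Q_1$, and they are indexed by nodes $a\in M_Q$. Let $z\in Z_{Q_1}$.

If $z\in Q_2$, use the entry $(a,z)$ of the inner table of $Q_2$. Otherwise every path from $a$ to $z$ meets a far side of $Q_2$, which is contained in a far side of $Q$. For each of these two sides, apply Lemma 7 with the following data:

- $I=M_Q$, and $J$ is the set of nodes on that side;
- $\Omega_1=Q_2\cap R$, and $\Omega_2$ is the part of $R$ on or beyond the line of that side;
- $K=(Z_{Q_1}\cap\Omega_2)\setminus Q_2$;
- $F$ comes from the inner table of $Q_2$, and $G$ from the outer table of $Q$.

The nodes of $K$ lie on the boundary of $\Omega_2$, because they lie on the boundary of $R$.

At any one depth, $\sum_Q|Z_Q|$ is at most $t$. It is also $O((m/b^2)|Z|)=O(m^2/b^3)$. The number of inequalities at that depth is thus

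$$\mu\cdot O\big(m+\min\{bt,\ m^2/b^2\}\big)\le\mu\cdot O\big(m+(mt)^{2/3}\big).$$

*The pairs.* If $s_i$ lies on a far side of its unit cell, bound $\kappa_i$ by the outer entry $(s_i,z_i)$. Otherwise, for each arc $e=(s_i,a)$, bound $\kappa_i$ by $c_e$ plus the outer entry $(a,z_i)$. This adds $O(t)$ inequalities. Since the pairs are distinct, $t=O(m^2)$, and so $t=O((mt)^{2/3})$.

*Correctness.* By induction and Lemma 7(a), in every solution each table entry is at most the distance it stands for. Hence (2) holds.

Conversely, assume (2). Give each table entry the value of its distance whenever that is finite. Fix the remaining entries in the reverse order of their introduction. Make each large enough for the constraints in which it serves to bound a later variable. Lemma 7(b) shows that this gives a solution.

The system therefore projects onto (2), and (3) completes the proof. ||

**Proof of Theorem 2(a).** For each pair, descend from the initial square as long as some half contains both $s_i$ and $z_i$. If a unit cell is reached, bound $\kappa_i$ by the costs of the at most two paths.

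Otherwise the descent stops at a cell $Q$ with $s_i\in Q_1\setminus Q_2$ and $z_i\in Q_2\setminus Q_1$. Every path for this pair meets $M_Q$. Introduce variables $\pi(s_i,j)$ and $\pi(j,z_i)$, and impose

$$\kappa_i\le\pi(s_i,j)+\pi(j,z_i),\qquad j\in M_Q.$$

In all, these are $O(tw)=O(m\sqrt t)$ inequalities, because $w\le\sqrt m$ and $t\le m$.

To constrain the variables $\pi(s_i,j)$, repeat the construction of the outer tables inside $Q_1$. The region $Q_1\cap R$ takes the place of $R$, and the set $M_Q$ on its boundary is the set of sinks. The existing inner tables suffice, since a node of $M_Q$ in a subcell of $Q_1$ lies on a far side of that subcell.

The first outer table, that of $Q_1$, concerns only paths running along the far sides of $Q_1$. Constrain it by

$$\pi(z,z)\le0,\qquad \pi(a,z)\le c_e+\pi(a',z)\quad\text{for the arcs }e=(a,a')\text{ on these sides}.$$

This takes $O(m)$ inequalities per depth. The variables $\pi(j,z_i)$ are treated in the same way, with all arcs reversed.

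Now fix the depth of $Q$ and the depth of its subcells, and let $b$ refer to the latter. The number of subcells with an assigned pair is $O(\min\{t,m/b^2\})$. Each needs $O(bw\mu)$ inequalities, since both $b$ and $|M_Q|$ are $O(w)$. The total is

$$O\big(w\mu\min\{bt,\ m/b\}\big)=O\big(w\sqrt{mt}\,\mu\big)=O(m\sqrt t\,\mu).$$

Sum over the $O(\log^2m)$ choices of depths. Correctness follows as in the preceding proof. ||

The upper bounds also hold for subgraphs of a grid, with $m$ the number of arcs of the whole grid. It suffices to set $x_e=0$ on the missing arcs.

## 4. An Application: Multicommodity Flows in Planar Networks

Interpret $x$ as a vector of capacities and $\lambda$ as a vector of demands. Call $(x,\lambda)\ge0$ *routable* if $\lambda_i$ units can be sent from $s_i$ to $z_i$, simultaneously for all $i$, within the capacities $x$. The routable vectors form a cone, which underlies network design with variable capacities and demands. In an undirected network, the inequalities (1) are the classical cut condition.

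**Corollary 8.** *(a) In a directed grid, the cone of routable vectors satisfies the upper bounds of Theorems 1(a) and 2(a), under their respective hypotheses.*

*(b) Take the instances of Theorem 1(b), Theorem 2(b) or Corollary 3(a), either directed or undirected. Every polyhedron that contains all routable vectors and satisfies the inequalities (1) obeys the corresponding lower bound.*

**Proof.** For (a), drop the equation $1\lambda=1$ from (3), and allow the capacities to exceed the flow. This adds $m$ inequalities. For (b), such a polyhedron contains $\hat C$, so Lemma 4 applies to it. ||

In particular, in an undirected square grid with $m$ edges and $O(m)$ commodities, a linear relaxation that implies the cut condition can need $\Omega(m^{4/3}/\log m)$ inequalities. This holds even if the relaxation admits vectors that cannot be routed.

Two questions remain open. Our upper bounds are proved only for acyclic grids and their subgraphs, and we do not know whether they extend to all planar digraphs. For arbitrary pairs, Theorem 2 leaves the exponent of $t$ between $1/3$ and $1/2$.
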